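\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsi}{\boldsymbol{i}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bss}{\boldsymbol{s}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\boxes}{\mathcal{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf Optimal quadrature for arbitrary mixtures under mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

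\begin{document}
\maketitle

\begin{abstract}
We study integration with respect to a mixture distribution when nothing is
assumed about the number of components, their probabilities or their shapes.
The integrand has dominating mixed $L_2$ smoothness $r>1/2$ on the torus of
fixed dimension $d\ge2$. A rule has $n$ unrestricted nodes and real weights,
all of which may depend on the mixture. We show that the optimal worst case
error, for the least favorable mixture, has exact order
$n^{-r}(\log n)^{r(d-2)+1/2}$. In the plane this is the rate for the uniform
distribution, and for $d\ge3$ it is strictly slower. The smallest $L_2$
discrepancy that $n$ points with real weights can guarantee for an arbitrary
distribution therefore has order $n^{-1}(\log n)^{d-3/2}$. For nonadaptive
randomized rules we prove a lower bound. It shows that when $d\ge4$, the
scrambled net variance $O(n^{-3}(\log n)^{d-1})$ cannot be attained
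uniformly over mixtures and integrands of smoothness one.
\end{abstract}

\section{Introduction}

We consider the problem of computing $\mu=\int g\rd P$ for a mixture
$P=\sum_{\ell=1}^L\alpha_\ell P_\ell$. \citet{hop} approach it by randomized
quasi-Monte Carlo (RQMC), with one input coordinate choosing the stratum
$\ell$. They show how to divide $n$ points among the strata when the variance
within a stratum decays like $n_\ell^{-\rho}$. For fixed $L$ this preserves
the RQMC rate. The constant deteriorates as $L$ grows. With $L$ equally
likely strata their optimized criterion equals $L^{\rho-1}n^{-\rho}$, which
is the Monte Carlo rate when $L$ is proportional to $n$. Kernel density
estimates and particle approximations can have that many components.

How much of this loss belongs to the problem, and how much to the method?
When all strata share one smooth integrand, a point used for one of them
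carries information about the others. We ask for the best accuracy that can
be guaranteed for every $L$, $\alpha_\ell$ and $P_\ell$. That is the same as
allowing $P$ to be any probability distribution.

Let $e_n(P)$ be the smallest worst case error of a rule
$\sum_{i=1}^nw_ig(\bsx_i)$ over the unit ball of the periodic Sobolev space
of dominating mixed smoothness $r$. The weights may be negative and the nodes
need not lie in the support of $P$. For the uniform distribution the order of
$e_n$ is $n^{-r}(\log n)^{(d-1)/2}$. See \citet[Chapter 8]{dtu}. Our main
result is the corresponding rate for mixtures.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $r>1/2$. There are constants $0<c<C<\infty$, depending only
on $d$ and $r$, such that for all $n\ge2$
$$
c\,\frac{(\log n)^{r(d-2)+1/2}}{n^r}\le\sup_Pe_n(P)
\le C\,\frac{(\log n)^{r(d-2)+1/2}}{n^r}.
$$
The supremum is over all probability distributions on the torus $[0,1)^d$.
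The lower bound holds for a mixture, depending on $n$, of $O(n)$ equally
likely uniform distributions on small cubes.
\end{theorem}

The price of an arbitrary mixture is thus a factor of order
$(\log n)^{(r-1/2)(d-2)}$. In two dimensions it is only a constant.

The sections are arranged as follows.
Section~\ref{sec:background} gives notation and the standard results that we
use. Section~\ref{sec:hard} proves the lower bound, using mixtures with
randomly placed components. Section~\ref{sec:plane} shows how to correct the
error of a Monte Carlo sample in the plane with few nodes.
Section~\ref{sec:higher} combines such corrections to get the upper bound in
every dimension. Section~\ref{sec:consequences} has consequences for
discrepancy and for randomized rules, and Section~\ref{sec:discussion}
describes what remains open. The proofs are in an appendix.

We close this introduction with the earlier work nearest to ours.
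\citet{cdp} and \citet{ks} construct quasi-Monte Carlo rules for mixtures by
allocating points to components or by transport. For general $P$, the
sampling theorem of \citet{dku} bounds $e_n(P)^2$ by a constant times $1/n$
times a tail sum of squared singular values. For our space that gives
$e_n(P)=O(n^{-r}(\log n)^{r(d-1)})$. See \citet{nsu} for recent work on
bounds of this kind with positive weights.

Our problem can also be read as approximation by translates of a kernel.
In that form, and for signed densities in the unit ball of $L_2$,
\citet{dm} placed the exponent of $\log n$ between $r(d-2)$ and $r(d-1)$.
The exponent in Theorem~\ref{thm:main} lies strictly between those two.
Our upper bound also applies to their class, where it reduces the gap to
$(\log n)^{1/2}$.

\citet{ad} and \citet{abn} study the star discrepancy with respect to a
general distribution. The second paper attains
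$O(n^{-1}(\log n)^{d-1/2})$ with equal weights. A question raised in that
work is whether any distribution is harder to approximate than the uniform
one. We find the exact order for the $L_2$ version with real weights.

Several of our tools are borrowed. The passage from an entropy bound to a
lower bound for $n$ terms follows \citet{tem98}. The Riesz product in
Appendix~\ref{app:osc} is the one that \citet{tem95} used for the
trigonometric form of the inequality of \citet{tal}. The bisection argument
for counting dyadic tilings appears in \citet{lsv}. Representing noise by a
measure of small mass resembles the quotient property in compressed sensing
\citep{woj}. Section~\ref{sec:higher} uses the construction of \citet{smo} in
$d-2$ of the variables, with a local sampling expansion like that of
\citet{dung}. The new ingredients are Propositions~\ref{prop:spread}
and~\ref{prop:signs}.

\section{Background}\label{sec:background}

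Throughout, $d\ge2$ and $r>1/2$ are fixed, and $\bar r=\lfloor r\rfloor+1$.
We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ depending only on
$d$ and $r$, and $a\asymp b$ when $a\lesssim b\lesssim a$. For an index
vector, $|\bsk|=\sum_jk_j$. The Euclidean norm is $\|\cdot\|$ and the $L_p$
norm is $\|\cdot\|_p$.

\subsection{Integrands and rules}

We identify the torus $\tor^d$ with $[0,1)^d$. The space $H=H_d$ consists of
the real functions with
$$
\|g\|_H^2=\sum_{\xi\in\mathbb{Z}^d}|\hat g(\xi)|^2
\prod_{j=1}^d(1+|\xi_j|)^{2r}<\infty.
$$
It is the Hilbert tensor product of $d$ copies of $H_1$. Because $r>1/2$, its
members have absolutely convergent Fourier series and
$\|g\|_\infty\lesssim\|g\|_H$.

For a finite signed measure $\tau$ we write $\tau(g)=\int g\rd\tau$. Its
total variation is $\|\tau\|_{\tv}$, and
$\|\tau\|_*=\sup\{\tau(g)\mid\|g\|_H\le1\}$. An $n$-point rule is a measure
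$Q=\sum_{i=1}^nw_i\delta_{\bsx_i}$ with $w_i\in\real$ and $\bsx_i\in\tor^d$.
We define
$$
e_n(\tau)=\inf\{\|\tau-Q\|_*\mid Q\text{ is an $n$-point rule}\}.
$$

\subsection{Dyadic boxes and frequency blocks}

A dyadic box of shape $\bss$ is a set
$R=\prod_j[c_j2^{-s_j},(c_j+1)2^{-s_j})$ for integers $s_j\ge0$ and
$0\le c_j<2^{s_j}$. Its level is $|\bss|$, and $\boxes_t$ is the set of boxes
of level $t$. The boxes of any one shape partition $[0,1)^d$. A dyadic
interval $I$ has length $|I|$. Its parent $\hat I$ is the dyadic interval of
twice that length containing it. For $I=[0,1)$ we take $\hat I=I$.

Let $\chi$ be a smooth even real function that equals $1$ on $[-1,1]$ and
vanishes outside $(-2,2)$. Put $\chi_0=\chi$ and
$\chi_k(\xi)=\chi(2^{-k}\xi)-\chi(2^{1-k}\xi)$ for $k\ge1$. The latter
vanishes unless $2^{k-1}<|\xi|<2^{k+1}$. Let $A_{\bsk}$ be the Fourier
multiplier with symbol $\prod_j\chi_{k_j}(\xi_j)$ and write
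$g_{\bsk}=A_{\bsk}g$. These operators are self-adjoint and uniformly bounded
on $L_\infty$. For $g\in H$, the series $\sum_{\bsk}g_{\bsk}$ converges
uniformly to $g$ and
\begin{align}\label{eq:blocks}
\|g\|_H^2\asymp\sum_{\bsk}4^{r|\bsk|}\|g_{\bsk}\|_2^2.
\end{align}
By Bernstein's inequality, each derivative in $x_j$ multiplies an $L_p$ norm
of $g_{\bsk}$ by at most a constant times $2^{k_j}$. These facts can be found
in \citet{dtu}.

\subsection{Random signs and perfect graphs}

We use $\varepsilon_i$ for independent uniform random signs. We need four
facts from \citet{lt}. Khintchine's inequality gives
$\e|\sum_i\varepsilon_ia_i|^q\le C_q(\sum_ia_i^2)^{q/2}$. The expected
maximum of $M\ge2$ such sums, each with $\sum_ia_i^2\le1$, is at most
$\sqrt{2\log M}$. In any normed space, Kahane's inequality bounds the second
moment of the norm of $\sum_i\varepsilon_iv_i$ by an absolute constant times
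its squared mean. Finally, for independent random vectors $Z_i$,
symmetrization bounds the mean squared norm of $\sum_i(Z_i-\e Z_i)$ by four
times that of $\sum_i\varepsilon_iZ_i$.

We also use two theorems about finite graphs. A graph is perfect if and only
if no induced subgraph is an odd cycle of length at least five or the
complement of one \citep{crst}. In a perfect graph, any nonnegative vertex
weights that sum to at most one on every clique form a convex combination of
indicators of independent sets \citep{chv}. The comparability graph of a
partial order is a classical example of a perfect graph.

\section{Mixtures that are hard to integrate}\label{sec:hard}

At the resolution that matters here, an $n$-point rule can be described with
$O(n\log n)$ bits. We will show that a mixture with $L$ randomly placed
components needs a multiple of $L\log L$ bits, even when it is seen only
through $O(L\log L)$ test functions.

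Let $\psi(x)$ be the multiple of $x^{\bar r}(1-x)^{\bar r}(1-2x)$ on $[0,1]$
with $\|\psi\|_2=1$, extended by zero. It has integral zero. For a dyadic
interval $I$ with left endpoint $a$, let
$\psi_I(x)=|I|^{-1/2}\psi((x-a)/|I|)$. For a box $R$, let $\psi_R$ be the
product of these functions over its sides. At level $m$ there are
$\Gamma=\binom{m+d-1}{d-1}$ shapes and $N=2^m\Gamma$ boxes. Define
$$
\Phi(\bsx)=N^{-1/2}\bigl(\psi_R(\bsx)\bigr)_{R\in\boxes_m}\in\real^N,
\quad B=\|\psi\|_\infty^{2d}
\quad\text{and}\quad\lambda=\frac{m+1}{2B}.
$$
Let $X=(\bsx_1,\dots,\bsx_L)$ consist of independent uniform points and put
$S_X=\sum_{\ell=1}^L\Phi(\bsx_\ell)$. The typical length of $S_X$ is
$\sqrt L$. The next proposition shows how widely its distribution is spread
on that scale.

\begin{proposition}\label{prop:spread}
There is a constant $C_1=C_1(d,r)$ with the following property. If
$N\ge C_1\lambda L$, then there is a set $\cg$ on which $\|S_X\|^2\le2L$,
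such that
$$
\Pr(X\in\cg\text{ and }S_X\in\mathcal{B})\le e^{-\lambda L/4}
$$
for every closed ball $\mathcal{B}\subset\real^N$ of radius $\sqrt L/4$.
Moreover $\Pr(X\in\cg)\to1$ as $m$ and $L$ tend to infinity.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $L=\lceil8Bd\rceil n$ and let $m$ be the smallest level with
$N\ge C_1\lambda L$. Then $N\asymp mn$ and $n\asymp2^mm^{d-2}$ for large $n$.
With probability tending to one as $n\to\infty$, the points $X$ have this
property. If each $P_\ell$ is supported within distance $n^{-2}$ of
$\bsx_\ell$ and $P=L^{-1}\sum_\ell P_\ell$, then every $n$-point rule $Q$
satisfies
\begin{align}\label{eq:hard}
\frac1N\sum_{R\in\boxes_m}\bigl(P(\psi_R)-Q(\psi_R)\bigr)^2\ge\frac1{81L}.
\end{align}
For each such $Q$, there is a $g$ in the span of these $\psi_R$ with
$\|g\|_H=1$ and
$$
P(g)-Q(g)\gtrsim2^{-rm}\sqrt m\asymp n^{-r}(\log n)^{r(d-2)+1/2}.
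$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

This proves the lower bound in Theorem~\ref{thm:main} for large $n$. The
remaining $n$ are covered by reducing $c$, because $e_n(P)$ is nonincreasing
in $n$.

\section{Correcting a Monte Carlo sample in the plane}\label{sec:plane}

In this section $d=2$. Our plan is to sample from $P$ and then replace the
sampling error by a signed measure of much smaller total variation that acts
in nearly the same way on $H$. That measure can be treated in the same manner
as $P$.

For $m\ge1$, let $\Lambda_m=2^{rm}/\sqrt m$ and define
$$
\cf_m=\{g\in H_2\mid\|g\|_\infty\le1,\ \|g\|_H\le\Lambda_m\}
\quad\text{and}\quad
\|\tau\|_{(m)}=\sup_{g\in\cf_m}\tau(g).
$$
For every finite signed measure $\tau$ there is a signed measure $\nu$ with
\begin{align}\label{eq:dual}
\|\nu\|_{\tv}+\Lambda_m\|\tau-\nu\|_*\le\|\tau\|_{(m)}.
\end{align}
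To see this, embed $H_2$ diagonally in $C(\tor^2)\times H_2$, with the norm
$\max(\|f\|_\infty,\|g\|_H/\Lambda_m)$ on pairs $(f,g)$. Extend $\tau$ by the
Hahn--Banach theorem and let $\nu$ represent the first component of the
extension.

We need to bound $\|\tau\|_{(m)}$ when $\tau$ is a sampling error. The first
step is to control the local oscillation of functions in $\cf_m$. For a
dyadic interval $I\ne[0,1)$, let $\Delta_I$ denote any functional
$\delta_x-\delta_{x'}$ with $x,x'\in\hat I$. For $I=[0,1)$, let it denote any
$\delta_x$. For a box $R=I\times J$, put
$$
\omega_R(g)=\sup|(\Delta_I\otimes\Delta_J)g|,
$$
with the supremum over all of those choices.

\begin{proposition}\label{prop:osc}
There are $p\in(1,2]$ and $\beta\in(1/p,1)$, depending only on $r$, such that
for $q=p/(p-1)$ and all $m\ge1$, $t\ge0$ and $g\in\cf_m$,
$$
\biggl(\,\sum_{R\in\boxes_t}\omega_R(g)^p\biggr)^{1/p}
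\lesssim m^{-1/q}\,2^{t/p}\,2^{\beta(m-t)}.
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

The frequency blocks with $|\bsk|\le m$ span a space whose dimension is of
order $m2^m$. The next result shows that against random signs, $\cf_m$
behaves as if that dimension were only $2^m$. The reason is that the main
part of a bounded function is an average of functions built from disjoint
dyadic boxes, and it takes only $O(2^m)$ bits to specify one of those.

\begin{proposition}\label{prop:signs}
For all $m\ge1$, $n\ge1$, points $\bsy_i\in\tor^2$ and $a_i\in\real$,
$$
\e\Bigl\|\sum_{i=1}^n\varepsilon_ia_i\delta_{\bsy_i}\Bigr\|_{(m)}^2
\lesssim2^m\sum_{i=1}^na_i^2.
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:signs}.
\end{proof}

Now let $(a_i,\bsy_i)$ be independent copies of a random pair $(a,\bsy)$ with
$a$ bounded. Consider the sampling error
$\tau(g)=\e(ag(\bsy))-n^{-1}\sum_{i=1}^na_ig(\bsy_i)$. Symmetrization and
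Proposition~\ref{prop:signs} give
\begin{align}\label{eq:sampling}
\e\|\tau\|_{(m)}^2\le C_2\,\frac{2^m}n\,\e(a^2)
\end{align}
for a constant $C_2=C_2(r)$. When $n$ is a large multiple of $2^m$, the
replacement~\eqref{eq:dual} therefore shrinks the total variation by a fixed
factor.

\begin{proposition}\label{prop:plane}
There is an integer $K=K(r)$ such that for all $m\ge1$ and every finite
signed measure $\tau$ on $\tor^2$,
$$
e_{K2^m}(\tau)\lesssim\Lambda_m^{-1}\|\tau\|_{(m)}
\le2^{-rm}\sqrt m\,\|\tau\|_{\tv}.
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:plane}.
\end{proof}

Taking $\tau=P$ gives the upper bound in Theorem~\ref{thm:main} for $d=2$.

\section{Higher dimensions}\label{sec:higher}

For $d\ge3$ we write $\bsx=(\bsy,\bsz)$ with $\bsy\in\tor^2$ and
$\bsz\in\tor^{d-2}$. Expanding $g$ hierarchically in $\bsz$ turns one
integral into many planar integrals. We first take a single Monte Carlo
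sample from $P$, which serves all of them at once. We then apply
Proposition~\ref{prop:plane} to each planar sampling error. By
equation~\eqref{eq:sampling}, those errors are small in exactly the norm that
the proposition uses.

\begin{proposition}\label{prop:higher}
Let $d\ge3$ and $m\ge1$. For every probability distribution $P$ on $\tor^d$,
there is an $n$-point rule $Q$ with
$$
n\lesssim2^mm^{d-2}\quad\text{and}\quad\|P-Q\|_*\lesssim2^{-rm}\sqrt m.
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:higher}.
\end{proof}

Given a large budget $n$, take the largest $m$ for which this bound on the
number of nodes is within the budget. Then $m\asymp\log n$ and
$2^{-m}\asymp(\log n)^{d-2}/n$. For small $n$ we use
$e_n(P)\le\|P\|_*\lesssim1$. This completes the proof of
Theorem~\ref{thm:main}.

\section{Discrepancy and randomized rules}\label{sec:consequences}

For a distribution $P$ and a rule $Q$ on the cube $[0,1]^d$, the local
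discrepancy at $\bsa$ is $(Q-P)([\boldsymbol{0},\bsa))$. Let $D_2(P,Q)$ be
its $L_2$ norm with respect to Lebesgue measure on $\bsa\in[0,1]^d$. No
periodicity is involved.

\begin{proposition}\label{prop:disc}
For $d\ge2$ and $n\ge2$,
$$
\sup_P\,\inf_QD_2(P,Q)\asymp\frac{(\log n)^{d-3/2}}n,
$$
where $P$ ranges over probability distributions on $[0,1]^d$, and $Q$ over
$n$-point rules on $[0,1]^d$ with real weights. The constants depend only
on $d$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

For the uniform distribution the exponent is $(d-1)/2$, as in the bound of
\citet{roth}. The lower bound in Proposition~\ref{prop:disc} applies in
particular to equal weights, and to the star discrepancy, which is at least
$D_2$. The upper bound of \citet{abn} is therefore within a factor
$O(\log n)$ of optimal in every dimension $d\ge2$.

The mixtures of Section~\ref{sec:hard} also limit what randomization can do.

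\begin{proposition}\label{prop:random}
For large $n$, let $P$ be a mixture from Proposition~\ref{prop:hard} that
satisfies~\eqref{eq:hard}. Let $Q$ be a random $n$-point rule whose
distribution may depend on $P$ but not on the integrand. Then
$$
\sup_{\|g\|_H\le1}\e\bigl((Q(g)-P(g))^2\bigr)
\gtrsim\frac{(\log n)^{2r(d-2)}}{n^{2r+1}}.
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

This covers every allocation, importance weighting and coupling of the strata
that is chosen before $g$ is evaluated. For the uniform distribution,
\citet{ull} attains mean squared error $O(n^{-2r-1})$ with no logarithm. When
$d\ge3$, no such rule attains that rate uniformly over mixtures. For $r=1$
the lower bound is $n^{-3}(\log n)^{2d-4}$. When $d\ge4$, that exceeds even
the scrambled net rate $n^{-3}(\log n)^{d-1}$ of \citet{owen}.

\section{Discussion}\label{sec:discussion}

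For a shared smooth integrand, the worst case error need not grow like a
power of the number of strata. The loss can be held to a power of $\log n$,
and we have found that power.

Our upper bound is an existence result. It uses full knowledge of $P$ and a
Hahn--Banach extension, and we have not given an efficient way to compute the
rule. Its weights can be negative. We do not know whether positive or equal
weights attain the same rate. We have not determined the rate for
distributions with a bounded density, and for randomized rules we have proved
only the lower bound.

Proposition~\ref{prop:spread} has a by-product. Take $r=1$ and the parameters
of Proposition~\ref{prop:hard}. For large $n$, a maximal
$\sqrt L/4$-separated subset of $\{S_X\mid X\in\cg\}$ has at least
$e^{\lambda L/4}/2$ members. By the arguments in Appendices~\ref{app:hard}
and~\ref{app:disc}, the corresponding empirical distribution functions are
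separated in $L_2$ by $\epsilon\asymp n^{-1}(\log n)^{d-3/2}$. The $L_2$
metric entropy of distribution functions on $[0,1]^d$ is then at least a
constant times $\epsilon^{-1}\log(1/\epsilon)^{d-1/2}$. This matches the
upper bound of \citet{bgl}, who relate that entropy to the small ball problem
for the Brownian sheet. That problem has its own literature, and we make no
claim of priority for the entropy bound.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:spread}: spread of a random mixture}
\label{app:spread}

\begin{proof}
Fix $\bsy$, let $\bsx$ be uniform and put
$Z=\langle\Phi(\bsx),\Phi(\bsy)\rangle$. Then $\e(Z)=0$. Also $|Z|$ is at
most $B/\Gamma$ times the number of boxes in $\boxes_m$ that contain both
points.

Let $b_j$ be the number of leading binary digits shared by $x_j$ and $y_j$,
and let $u=\sum_jb_j-m$. The two points share a box of shape $\bss$ exactly
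when $s_j\le b_j$ for all $j$. Therefore $Z=0$ if $u<0$. For $u\ge0$, the
number of shared boxes is at most $\min\{\Gamma,\binom{u+d-1}{d-1}\}$. Since
$\binom{u+d-1}{d-1}/\Gamma=\prod_{i=1}^{d-1}(u+i)/(m+i)$ and $d\ge2$, we get
the two bounds
$$
|Z|\le\frac{B(u+1)^{d-1}}\Gamma\quad\text{and}\quad
\lambda|Z|\le\lambda B\,\frac{u+1}{m+1}=\frac{u+1}2.
$$
The $b_j$ are independent with $\Pr(b_j=b)=2^{-b-1}$. A given value $u\ge0$
thus has probability
$$
\binom{m+u+d-1}{d-1}2^{-m-u-d}\le\Gamma(u+1)^{d-1}2^{-m-u}.
$$
Because $e^{1/2}<2$,
\begin{align}\label{eq:mgf}
\e\bigl(Z^2e^{\lambda|Z|}\bigr)
\le\frac{B^2}N\sum_{u\ge0}(u+1)^{3(d-1)}e^{(u+1)/2}2^{-u}=\frac{C_1}{8N},
\end{align}
where the equality defines $C_1<\infty$. Using $e^z\le1+z+z^2e^{|z|}$ we find
that $\e(e^{\lambda Z})\le\exp(C_1\lambda^2/(8N))$. By independence and the
assumption $N\ge C_1\lambda L$, the quantity
$$
F(X)=\int\exp\bigl(\lambda\langle S_X,\Phi(\bsy)\rangle\bigr)\rd\bsy
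$$
has mean at most $e^{\lambda/8}$.

Let $\cg$ be the set where $F(X)\le e^{\lambda/4}$ and
$3L/4\le\|S_X\|^2\le2L$. The first condition fails with probability at most
$e^{-\lambda/8}$. For the second, note that $\e\Phi(\bsx)=0$,
$\e\|\Phi(\bsx)\|^2=1$ and $\|\Phi(\bsx)\|^2\le B$. The variables
$\langle\Phi(\bsx_\ell),\Phi(\bsx_{\ell'})\rangle$ for $\ell\le\ell'$ are
uncorrelated. By~\eqref{eq:mgf}, $\|S_X\|^2$ has mean $L$ and variance
$O(L+L^2/N)$. Chebyshev's inequality now shows that $\Pr(X\in\cg)\to1$.

Finally, let $\mathcal{B}$ have radius $\sqrt L/4$. We may assume that
$S_Y\in\mathcal{B}$ for some $Y\in\cg$, and we fix such a $Y$. If $X\in\cg$
and $S_X\in\mathcal{B}$, then $\|S_X-S_Y\|^2\le L/4$ and so
$\langle S_Y,S_X\rangle\ge L/2$. By Markov's inequality, that event has
probability at most $e^{-\lambda L/2}F(Y)^L\le e^{-\lambda L/4}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}: counting the rules}
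\label{app:hard}

\begin{proof}
We have $N/\lambda\asymp2^m(m+1)^{d-2}$, which changes by a bounded factor
from one level to the next. Minimality of $m$ gives $N/\lambda\asymp n$, and
with it the stated orders.

Partition $[0,1)^d$ into $2^{md}$ cubes of side $2^{-m}$. On each cube,
$\Phi$ is a vector-valued polynomial of degree at most $2\bar r+1$ in each
variable. Its values there lie in a subspace of dimension at most
$D=(2\bar r+2)^d$. Whatever the nodes and weights, $Q(\Phi)$ therefore lies
in one of at most $2^{mdn}$ fixed subspaces, each of dimension at most $Dn$.

In each subspace, the ball of radius $\sqrt{2L}$ about the origin has a
$\sqrt L/8$-net with at most $(1+16\sqrt2)^{Dn}\le24^{Dn}$ points. If
$X\in\cg$ and $S_X$ is within $\sqrt L/8$ of a subspace, then it is within
$\sqrt L/4$ of a net point. By Proposition~\ref{prop:spread}, this happens
with probability at most
$$
2^{mdn}\,24^{Dn}e^{-\lambda L/4}\le\bigl(24^D(2/e)^{md}\bigr)^n\to0.
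$$
With probability tending to one we thus have
$\|S_X/L-Q(\Phi)\|\ge1/(8\sqrt L)$ for all $Q$. The map $\Phi$ has Lipschitz
constant $O(2^m)=O(n)$, so $\|P(\Phi)-S_X/L\|\lesssim1/n$. For large $n$ it
follows that $\|P(\Phi)-Q(\Phi)\|\ge1/(9\sqrt L)$, which is~\eqref{eq:hard}.

Next we show that
\begin{align}\label{eq:synthesis}
\Bigl\|\sum_{R\in\boxes_m}c_R\psi_R\Bigr\|_H^2
\lesssim4^{rm}\sum_{R\in\boxes_m}c_R^2.
\end{align}
In one dimension, let $f_s=\sum_{|I|=2^{-s}}c_I\psi_I$ and
$\gamma_s^2=\sum_{|I|=2^{-s}}c_I^2$. The supports are disjoint, so
$\|f_s\|_2=\gamma_s$ and
$\|f_s^{(\bar r)}\|_2\lesssim2^{\bar rs}\gamma_s$. Hence
$$
2^{rk}\|A_kf_s\|_2\lesssim2^{-\min(r,\bar r-r)|k-s|}\,2^{rs}\gamma_s.
$$
Young's convolution inequality and~\eqref{eq:blocks} give
$\|\sum_Ic_I\psi_I\|_H^2\lesssim\sum_I|I|^{-2r}c_I^2$. A tensor product of
bounded operators between Hilbert spaces is bounded,
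so~\eqref{eq:synthesis} follows.

Now take $c_R=P(\psi_R)-Q(\psi_R)$ and let $g$ be $\sum_Rc_R\psi_R$ divided
by its norm in $H$. By~\eqref{eq:synthesis} and~\eqref{eq:hard},
$$
P(g)-Q(g)\gtrsim2^{-rm}\Bigl(\sum_Rc_R^2\Bigr)^{1/2}
\gtrsim2^{-rm}\sqrt{N/L}\asymp2^{-rm}\sqrt m,
$$
as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:osc}: local oscillations}
\label{app:osc}

\begin{proof}
For $g\in\cf_m$ and $1\le p\le2$, write
$U_p(t)=(\sum_{|\bsk|=t}\|g_{\bsk}\|_p^p)^{1/p}$, with $U_p(t)=0$ for $t<0$.
From~\eqref{eq:blocks} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:easy}
U_2(t)\lesssim m^{-1/2}2^{r(m-t)}\quad\text{and}\quad
U_1(t)\le\sqrt{t+1}\,U_2(t).
\end{align}
We first find $p$ and $\beta$ in the stated ranges with
\begin{align}\label{eq:up}
U_p(t)\lesssim m^{-1/q}2^{\beta(m-t)}\quad\text{for all }t\ge0.
\end{align}
If $r<1$, we take $p=2$ and $\beta=r$.

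Suppose then that $r\ge1$. We claim that
$M=\sup_t2^{(t-m)/4}U_1(t)\lesssim1$. By~\eqref{eq:easy}, the terms with
$t\ge m$ are bounded by a constant, and so $M<\infty$. Fix $t<m$. For
$1\le k\le t-1$, let
$$
f_k=c_0A_{(k,t-k)}\,\mathrm{sign}(g_{(k,t-k)}),
$$
where the constant $c_0>0$ is small enough that $|f_k|\le1$. Then
$\int gf_k=c_0\|g_{(k,t-k)}\|_1$. Restrict $k$ to one residue class modulo
$4$. For $0<\theta\le2^{1/8}-1$, expand
$$
\Psi=\prod_k(1+\theta f_k)
=1+\theta\sum_kf_k+\theta^2\sum_{k<k'}\Psi_{kk'},\quad\text{where}\quad
\Psi_{kk'}=f_kf_{k'}\prod_{k<i<k'}(1+\theta f_i).
$$
The indices are at least $4$ apart and $1/2-2\sum_{i\ge1}16^{-i}>1/4$.
Therefore every frequency $\xi$ of $\Psi_{kk'}$ satisfies
$$
2^{k'-2}<|\xi_1|<2^{k'+2}\quad\text{and}\quad2^{t-k-2}<|\xi_2|<2^{t-k+2}.
$$
This has two consequences. First, $\int\Psi=1$, and since $\Psi\ge0$ we get
$|\int g(\Psi-1)|\le2$. Second, $\Psi_{kk'}$ is orthogonal to $g_{\bsk}$
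unless both coordinates of $\bsk$ are within $2$ of those of $(k',t-k)$.

For a given gap $u=k'-k$, each $\bsk$ arises in this way a bounded number of
times, and $|\Psi_{kk'}|\le2^{u/8}$. Sum over the four residue classes, and
add the two blocks with $k\in\{0,t\}$, whose $L_1$ norms are $O(1)$. The
result is
$$
U_1(t)\lesssim\frac1\theta
+\theta\sum_{u\ge4}2^{u/8}\sum_{|i|\le4}U_1(t+u+i)
\lesssim\frac1\theta+\theta M2^{(m-t)/4},
$$
with constants independent of $\theta$. Hence $M\le C/\theta+C\theta M$.
Choosing $\theta\le1/(2C)$ proves the claim.

Now take $q=4r$, so that $1/p=1-1/q\ge3/4$, and fix any $\beta\in(1/p,1)$.
H\"older's inequality gives $U_p(t)\le U_1(t)^{1-2/q}U_2(t)^{2/q}$. For
$t\le m$ this is $O(m^{-1/q}2^{3(m-t)/4})$ by the claim. For $t>m$ it is
$O(m^{-1/q}\sqrt{t-m+2}\,2^{r(m-t)})$ by~\eqref{eq:easy}. Because
$3/4<\beta<r$, equation~\eqref{eq:up} holds in both cases.

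It remains to pass from~\eqref{eq:up} to oscillations, for any $r>1/2$. For a
smooth function $h$ of one variable, $k\ge0$ and $|I|=2^{-s}$,
\begin{align}\label{eq:local}
|\Delta_Ih|^p\lesssim2^{-(p-1)\max(k,s)}
\int_{\hat I}\bigl(2^{kp}|h|^p+|h'|^p\bigr).
\end{align}
When $s>k$, this is H\"older's inequality applied to $\int h'$. When
$s\le k$, bound each value $|h(x)|$ by $\int_{I'}(2^k|h|+|h'|)$ for an
interval $I'\subset\hat I$ of length $2^{-k}$ containing $x$, and then use
H\"older's inequality.

Apply~\eqref{eq:local} to $g_{\bsk}$ in each variable, sum over the boxes of
shape $\bss$ and use Bernstein's inequality. This yields
$$
\biggl(\,\sum_{R\text{ of shape }\bss}\omega_R(g_{\bsk})^p\biggr)^{1/p}
\lesssim2^{|\bss|/p}\kappa(k_1-s_1)\kappa(k_2-s_2)\|g_{\bsk}\|_p,
$$
where $\kappa(i)=2^i$ for $i\le0$ and $\kappa(i)=2^{i/p}$ for $i>0$. We have
$\omega_R(g)\le\sum_{\bsk}\omega_R(g_{\bsk})$. Writing $\bsk=\bss+\bsi$ and
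using Minkowski's inequality,
\begin{align*}
\biggl(\,\sum_{R\in\boxes_t}\omega_R(g)^p\biggr)^{1/p}
&\lesssim2^{t/p}\sum_{\bsi\in\mathbb{Z}^2}
\kappa(i_1)\kappa(i_2)U_p(t+i_1+i_2)\\
&\lesssim m^{-1/q}2^{t/p}2^{\beta(m-t)}
\Bigl(\,\sum_{i\in\mathbb{Z}}\kappa(i)2^{-\beta i}\Bigr)^2.
\end{align*}
The last sum converges because $1/p<\beta<1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:signs}: random signs in the plane}
\label{app:signs}

\begin{proof}
We may assume that $\sum_ia_i^2=1$. Put
$\tau=\sum_i\varepsilon_ia_i\delta_{\bsy_i}$ and
$\sigma=\sum_ia_i^2\delta_{\bsy_i}$. By Kahane's inequality, it is enough to
show that $\e\|\tau\|_{(m)}\lesssim2^{m/2}$.

\medskip\noindent{\em A nonnegative expansion.}
Let $g\in\cf_m$. For a dyadic interval $I$, define
$M_I(y)=\sup_{x\in I}g(x,y)$. Let $h_I=M_{\hat I}-M_I$ if $I\ne[0,1)$, and
$h_I=1-M_I$ if $I=[0,1)$. These functions are continuous and nonnegative, and
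$\sum_{I\ni x}h_I(y)=1-g(x,y)$ by telescoping. For $R=I\times J$, let
$$
v_R=\inf_Jh_I-\inf_{\hat J}h_I\ge0,
$$
with the second term omitted when $J=[0,1)$. Telescoping once more gives
\begin{align}\label{eq:expansion}
\sum_Rv_R\ind_R=1-g\le2.
\end{align}

We also have $v_R\le\omega_R(g)$ for every $R\ne[0,1)^2$. To see this, first
suppose that $J\ne[0,1)$ and let $y,y'\in\hat J$. Both $M_I(y)-M_I(y')$ and
$M_{\hat I}(y)-M_{\hat I}(y')$ lie between the infimum and the supremum of
$g(x,y)-g(x,y')$ over $x\in\hat I$. Hence
$|h_I(y)-h_I(y')|\le\omega_R(g)$, whether or not $I=[0,1)$. If instead
$J=[0,1)$ and $I\ne[0,1)$, then $h_I\le\omega_R(g)$ directly.

Call a box heavy if its level is at most $m$, or if its level is $m+u$ with
$u\ge1$ and $\sigma(R)\ge u2^{-m}$. Call the other boxes light. There are
finitely many heavy boxes, and they depend on neither $g$ nor the signs.
By~\eqref{eq:expansion},
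\begin{align}\label{eq:split}
|\tau(g)|\le|\tau(1)|+\sum_{R\text{ light}}\omega_R(g)|\tau(R)|
+\sum_{R\text{ heavy}}v_R|\tau(R)|.
\end{align}
The first term has mean at most $1$.

\medskip\noindent{\em The light boxes.}
There are $m+u+1$ shapes of level $m+u$, and the boxes of each shape have
total $\sigma$-mass one. Since $q\ge2$, Khintchine's inequality gives
$$
\e\sum_{\substack{R\in\boxes_{m+u}\\R\text{ light}}}|\tau(R)|^q
\lesssim\sum_{\substack{R\in\boxes_{m+u}\\R\text{ light}}}\sigma(R)^{q/2}
\le(m+u+1)(u2^{-m})^{q/2-1}.
$$
Apply H\"older's inequality and Proposition~\ref{prop:osc} at each level. The
expected supremum over $g\in\cf_m$ of the second term in~\eqref{eq:split} is
then at most a constant times
\begin{multline*}
\sum_{u\ge1}m^{-1/q}2^{(m+u)/p}2^{-\beta u}(m+u+1)^{1/q}(u2^{-m})^{1/2-1/q}\\
\lesssim2^{m/2}\sum_{u\ge1}\sqrt u\,2^{-(\beta-1/p)u}\lesssim2^{m/2}.
\end{multline*}

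\medskip\noindent{\em Reduction to disjoint heavy boxes.}
Join two distinct heavy boxes by an edge when they intersect. We claim that
this graph is perfect. Define a partial order by
$I\times J\preceq I'\times J'$ when $I\supseteq I'$ and $J\subseteq J'$. Two
dyadic boxes intersect if and only if they are comparable in this order or
one contains the other. If $R\subset R'$, then the closed neighborhood of $R$
is contained in that of $R'$. No two vertices have this relation in a cycle
of length at least five, or in the complement of one. An induced odd cycle of
length at least five, or an induced complement of one, would thus have no
nested pair. It would be a comparability graph and hence perfect, which it is
not. This proves the claim.

Pairwise intersecting dyadic boxes have a common point.
By~\eqref{eq:expansion}, the weights $v_R/2$ then sum to at most one on each
clique. They are therefore a convex combination of indicators of independent
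sets, and so
\begin{align}\label{eq:disjoint}
\sum_{R\text{ heavy}}v_R|\tau(R)|\le2\max_{\cd}\sum_{R\in\cd}|\tau(R)|,
\end{align}
where $\cd$ ranges over families of pairwise disjoint heavy boxes. The right
side does not involve $g$.

\medskip\noindent{\em Counting.}
Fix such a family $\cd$. Starting from $[0,1)^2$, we bisect cells
horizontally or vertically until every member of $\cd$ is a union of cells.
We maintain the property that each cell either lies in a member, or contains
every member that it meets. Consider a cell that does not lie in a member. It
cannot contain both a member of its full width and a member of its full
height, because those would intersect. One of its two bisections therefore
cuts no member, and we use that one. A cell lying in a member can be bisected
either way.

First bisect until all cells have level $m$, which takes $2^m-1$ steps. Then
continue with the cells that strictly contain a member. A member of level
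$m+u$ accounts for $u$ of these further steps. Since $u\le2^m\sigma(R)$ and
the members are disjoint, there are at most $2^m$ further steps.

By the triangle inequality, $\sum_{R\in\cd}|\tau(R)|\le\tau(f)$ for a
function $f$ that equals $+1$ or $-1$ on each cell. Such an $f$ is described
by a binary tree with fewer than $2^{m+2}$ nodes. Listing the nodes in
preorder, each labeled by a direction or a sign, determines the tree. There
are thus at most $4^{2^{m+2}}$ such functions. Each $\tau(f)$ is a sum of
random signs whose squared coefficients add to one. The right side
of~\eqref{eq:disjoint} therefore has mean $O(2^{m/2})$, which completes the
proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plane}: rules in the plane}
\label{app:plane}

\begin{proof}
Let $E_n=\sup\{e_n(\nu)\mid\|\nu\|_{\tv}\le1\}$, which is $O(1)$. For any
$\tau$, take $\nu$ from~\eqref{eq:dual}. Then
\begin{align}\label{eq:reduce}
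e_n(\tau)\le E_n\|\nu\|_{\tv}+\|\tau-\nu\|_*
\le\max(E_n,\Lambda_m^{-1})\,\|\tau\|_{(m)}.
\end{align}
Choose an integer $K\ge4^rC_2$ and let $n=K2^m$. Given $\nu$ with
$\|\nu\|_{\tv}=1$, draw $\bsy$ from $|\nu|$ and let $a=\pm1$ be the density
of $\nu$ with respect to $|\nu|$ at $\bsy$. By~\eqref{eq:sampling}, there is
an $n$-point rule $Q$ with $\|\nu-Q\|_{(m)}\le2^{-r}$. Since
$e_{2n}(\nu)\le e_n(\nu-Q)$, equation~\eqref{eq:reduce} gives
$$
E_{K2^{m+1}}\le2^{-r}\max(E_{K2^m},\Lambda_m^{-1}).
$$
We have $2^{-r}\Lambda_m^{-1}\le\Lambda_{m+1}^{-1}$. By induction,
$E_{K2^m}\le C\Lambda_m^{-1}$ for all $m\ge1$, with
$C=\max(1,\Lambda_1E_{2K})$. Substituting this into~\eqref{eq:reduce} proves
the first inequality. The second holds because functions in $\cf_m$ are
bounded by one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:higher}: combining planar rules}
\label{app:higher}

\begin{proof}
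We begin in one dimension. On each dyadic interval of length $2^{-k}$, let
$\Pi_kh$ be the polynomial of degree below $\bar r$ that interpolates $h$ at
the relative positions $0,1/\bar r,\dots,(\bar r-1)/\bar r$. Put
$\Pi_{-1}=0$. For $1\le i\le\bar r2^k$, let $\varphi_{k,i}$ be the piecewise
Lagrange basis function of node $i$, and let $c_{k,i}(h)$ be the value of
$h-\Pi_{k-1}h$ at that node. Then
$$
\Pi_kh-\Pi_{k-1}h=\sum_ic_{k,i}(h)\varphi_{k,i}
\quad\text{and}\quad\sum_i\varphi_{k,i}^2\lesssim1.
$$
Each $c_{k,i}$ uses at most $\bar r+1$ values of $h$.

For $k\ge1$, the functional $c_{k,i}$ is supported in a dyadic interval $I$
of length $2^{1-k}$ and vanishes on polynomials of degree below $\bar r$.
Taylor's theorem gives
$c_{k,i}(h)^2\lesssim2^{-(2\bar r-1)k}\int_I|h^{(\bar r)}|^2$. For a block
$h_t=A_th$ with $t<k$, it follows that
$\sum_ic_{k,i}(h_t)^2\lesssim2^k4^{-\bar r(k-t)}\|h_t\|_2^2$. For $t\ge k$,
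bounding each function value as in the proof of~\eqref{eq:local} gives
$\sum_ic_{k,i}(h_t)^2\lesssim2^t\|h_t\|_2^2$. In both cases,
$$
2^{(r-1/2)k}\Bigl(\sum_ic_{k,i}(h_t)^2\Bigr)^{1/2}
\lesssim2^{-\min(\bar r-r,\,r-1/2)|k-t|}\,2^{rt}\|h_t\|_2.
$$
Young's inequality and~\eqref{eq:blocks} now yield
$\sum_{k,i}2^{(2r-1)k}c_{k,i}(h)^2\lesssim\|h\|_H^2$.

Take tensor products in the $d-2$ variables $\bsz$ to get $c_{\bsk,\bsi}$ and
$\varphi_{\bsk,\bsi}$. For $g\in H_d$, let
$G_{\bsk,\bsi}(\bsy)=c_{\bsk,\bsi}(g(\bsy,\cdot))$. One value of
$G_{\bsk,\bsi}$ is a linear combination of $O(1)$ values of $g$. The tensor
product of the bound just proved with the identity on $H_2$ gives
\begin{align}\label{eq:analysis}
\sum_{\bsk,\bsi}2^{(2r-1)|\bsk|}\|G_{\bsk,\bsi}\|_{H_2}^2
\lesssim\|g\|_{H_d}^2.
\end{align}
Also $g(\bsy,\bsz)=\sum_{\bsk,\bsi}G_{\bsk,\bsi}(\bsy)\varphi_{\bsk,\bsi}(\bsz)$.
Indeed, the partial sums over $\max_jk_j\le t$ are the tensor product
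interpolants, which converge uniformly because $g$ is uniformly continuous.

Let $\hat P$ be the empirical distribution of $n_0=2^mm^{d-2}$ independent
draws from $P$. Define signed measures on $\tor^2$ by
$\tau_{\bsk,\bsi}(f)=(P-\hat P)(f\otimes\varphi_{\bsk,\bsi})$, so that
$$
(P-\hat P)(g)=\sum_{\bsk,\bsi}\tau_{\bsk,\bsi}(G_{\bsk,\bsi}).
$$
Each $\tau_{\bsk,\bsi}$ is a sampling error of the form
in~\eqref{eq:sampling}, with $a=\varphi_{\bsk,\bsi}(\bsz)$. Put
$$
\eta_{\bsk,\bsi}=
\begin{cases}
\Lambda_{m-|\bsk|}^{-1}\|\tau_{\bsk,\bsi}\|_{(m-|\bsk|)},&|\bsk|<m,\\
\|\tau_{\bsk,\bsi}\|_*,&|\bsk|\ge m.
\end{cases}
$$
For every $\bsk$ we have $\sum_{\bsi}P(\varphi_{\bsk,\bsi}^2)\lesssim1$. When
$|\bsk|<m$, equation~\eqref{eq:sampling} gives
$\sum_{\bsi}\e(\eta_{\bsk,\bsi}^2)\lesssim m2^{-(2r-1)(m-|\bsk|)}/n_0$. When
$|\bsk|\ge m$, we have $\sum_{\bsi}\e(\eta_{\bsk,\bsi}^2)\lesssim1/n_0$,
because $\|\cdot\|_*$ is a Hilbert norm in which point masses are bounded.
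There are $O((t+1)^{d-3})$ vectors $\bsk$ with $|\bsk|=t$. Therefore
\begin{align}\label{eq:total}
\e\sum_{\bsk,\bsi}2^{-(2r-1)|\bsk|}\eta_{\bsk,\bsi}^2
\lesssim\frac{m^{d-1}2^{-(2r-1)m}}{n_0}=m4^{-rm}.
\end{align}
Fix a sample for which this sum is at most its mean.

For $|\bsk|<m$, Proposition~\ref{prop:plane} provides a planar rule
$Q_{\bsk,\bsi}$ with $K2^{m-|\bsk|}$ nodes and
$\|\tau_{\bsk,\bsi}-Q_{\bsk,\bsi}\|_*\lesssim\eta_{\bsk,\bsi}$. For
$|\bsk|\ge m$, the same bound holds with $Q_{\bsk,\bsi}=0$. Our rule is
$$
Q(g)=\hat P(g)+\sum_{|\bsk|<m}\sum_{\bsi}Q_{\bsk,\bsi}(G_{\bsk,\bsi}).
$$
Each $\bsk$ has $O(2^{|\bsk|})$ indices $\bsi$, so $Q$ uses
$n_0+O(2^mm^{d-2})$ values of $g$. By the Cauchy--Schwarz inequality,
\eqref{eq:analysis} and~\eqref{eq:total},
$$
|P(g)-Q(g)|\lesssim\sum_{\bsk,\bsi}\eta_{\bsk,\bsi}\|G_{\bsk,\bsi}\|_{H_2}
\lesssim2^{-rm}\sqrt m\,\|g\|_{H_d},
$$
as required.
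\end{proof}

\subsection{Proof of Proposition~\ref{prop:disc}: $L_2$ discrepancy}
\label{app:disc}

\begin{proof}
Take $r=1$. Then $\|g\|_H$ is equivalent to the sum of the $L_2$ norms of the
mixed partial derivatives of $g$ of order at most one in each variable. By
Fubini's theorem, $D_2(P,Q)$ is the supremum of $P(g)-Q(g)$ over the
functions
$$
g(\bsx)=\int_{[0,1]^d}\ind\{\bsx\in[\boldsymbol{0},\bsa)\}h(\bsa)\rd\bsa
\quad\text{with}\quad\|h\|_2\le1.
$$
The function $g$ in Proposition~\ref{prop:hard} vanishes on the boundary of
the cube. It therefore has this integral representation with
$h=(-1)^d\partial_1\cdots\partial_dg$, and $\|h\|_2\lesssim\|g\|_H=1$. That
gives the lower bound.

For the upper bound, let $T:\tor^d\to[0,1]^d$ apply the map
$x\mapsto1-|2x-1|$ to each coordinate. Every $g$ in the display has
$\|g\circ T\|_H\lesssim1$. Let $P'$ be the distribution of $\bsx/2$ for
$\bsx\sim P$, so that $T$ maps $P'$ to $P$. Take a rule $Q'$ for $P'$ from
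Theorem~\ref{thm:main} and let $Q$ be its image under $T$. Then
$P(g)-Q(g)=(P'-Q')(g\circ T)$, and so $D_2(P,Q)\lesssim\|P'-Q'\|_*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}: randomized rules}
\label{app:random}

\begin{proof}
Every realization of $Q$ satisfies~\eqref{eq:hard}. Taking expectations, we
find an $R\in\boxes_m$ with
$\e((Q(\psi_R)-P(\psi_R))^2)\ge1/(81L)$. By~\eqref{eq:synthesis},
$\|\psi_R\|_H^2\lesssim4^{rm}$. The integrand $\psi_R/\|\psi_R\|_H$ thus has
mean squared error at least a constant times
$4^{-rm}/n\asymp n^{-2r-1}(\log n)^{2r(d-2)}$.
\end{proof}

\end{document}
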